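\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[The fractional Laplacian without Walk-on-Spheres]{Deep neural networks for the fractional Laplacian without Walk-on-Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35R11, Secondary: 60G52, 68T07}
\keywords{ReLU networks, fractional Laplacian, stable random walks}

\begin{document}

\begin{abstract}
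A theorem of Valenzuela states that the solution of the Dirichlet problem for $(-\Delta)^{\alpha/2}$, $\alpha\in(1,2)$, can be approximated in $L^q$ by ReLU networks of polynomial size. We give a short proof. It needs no Walk-on-Spheres process, no explicit kernel, and no network for products or powers.

On a convex domain we observe the stable process at equally spaced times, and obtain a polynomial whose degree does not depend on the dimension. On an arbitrary bounded domain a smoothing argument gives the stated bound, with a degree proportional to the dimension. Examples show that this growth is unavoidable in that generality.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation}
A family of deep neural networks (DNNs) avoids the \emph{curse of dimensionality} if its number of parameters is polynomial in the dimension and in the inverse of the error. For many PDEs such networks are obtained by writing a Monte Carlo estimator of the solution as a network and freezing a good sample, see \cite{GHJW,GS}.

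On a bounded domain the estimator has to find the point where a random path exits. Grohs and Herrmann \cite{GH} did this for the Laplacian on convex domains with the Walk-on-Spheres (WoS) algorithm. Valenzuela \cite{V} carried their method over to the fractional Laplacian, using the WoS process of Kyprianou, Osojnik and Shardlow \cite{KOS}. Our purpose is to prove the main theorem of \cite{V} by elementary means.

\subsection{Setting}
Let $\alpha\in(1,2)$, $d\ge2$, and let $D\subset\R^d$ be a bounded domain. Let $f:D\to\R$ and $g:D^c\to\R$ be Lipschitz, with constants $L_f$ and $L_g$. We study
\begin{equation}\label{eq:pde}
(-\Delta)^{\alpha/2}u=f\ \text{ in } D,\qquad u=g\ \text{ in } D^c .
\end{equation}
Let $X$ be the L\'evy process with $X_0=0$ and $\E e^{i\xi\cdot X_t}=e^{-t|\xi|^\alpha}$. For $x\in D$ put $\sigma=\inf\{t\ge0:x+X_t\notin D\}$ and
\begin{equation}\label{eq:u}
u(x)=\E Z,\qquad Z=g(x+X_\sigma)+\int_0^\sigma f(x+X_t)\,dt .
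\end{equation}
As in \cite{V}, this formula is the starting point. By \cite[Theorem 6.1]{KOS} it gives the solution of \eqref{eq:pde} when $f\in C^{\alpha+\varepsilon_0}(\overline D)$ for some $\varepsilon_0>0$. We make no other use of that regularity.

A ReLU DNN $\Phi$ with layer dimensions $k_0,\dots,k_{H+1}$ is a composition of affine maps $\R^{k_{i-1}}\to\R^{k_i}$, with $s\mapsto s^+=\max\{s,0\}$ applied to each coordinate between consecutive maps. Its \emph{width} is $\max_ik_i$, and it has $\Par(\Phi)=\sum_{i\geq 1} k_i(k_{i-1}+1)$ parameters. We also write $\Phi$ for the continuous function that it realizes.

\begin{ass}\label{ass}
There are $a,b\ge1$, $B>0$ and $p\in(1,\alpha)$ with the following property. For each $\delta\in(0,1)$ there are ReLU DNNs $\Phi_g,\Phi_f,\Phi_{\dist}$, each with at most $Bd^b\delta^{-a}$ parameters, such that
\begin{gather}
|g(y)-\Phi_g(y)|\le\delta Bd^p(1+|y|)^p,\qquad |\Phi_g(y)|\le Bd^p(1+|y|)^p\qquad(y\in D^c),\label{eq:Hg}\\
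|f(y)-\Phi_f(y)|\le\delta,\qquad|\dist(y,\partial D)-\Phi_{\dist}(y)|\le\delta\qquad(y\in D).\label{eq:Hf}
\end{gather}
\end{ass}

Nothing is assumed about $\Phi_g$ inside $D$, or about $\Phi_f$ and $\Phi_{\dist}$ outside $D$. Put $R=\sup_{x\in D}|x|$ and
\[
A_0=2+\diam(D)+\|f\|_{L^\infty(D)}+L_g,\qquad A=A_0+L_f+B+R .
\]

\begin{thm}\label{main}
Let $q\in[1,2]$. For every $\epsilon\in(0,1)$ there is a ReLU DNN $\Psi_\epsilon$ with the following properties.
\begin{enumerate}
\item Proximity in $L^q(D)$: $\|u-\Psi_\epsilon\|_{L^q(D)}\le\epsilon$.
\item Bounds: for constants $\widehat B,\eta>0$ independent of $\epsilon$,
\begin{equation}\label{eq:size}
\Par(\Psi_\epsilon)\le\widehat B\,\max\{1,|D|\}^\eta\,d^\eta\,\epsilon^{-\eta}.
\end{equation}
\end{enumerate}
The networks and constants can be chosen in either of the following ways.
\begin{enumerate}
\item[(a)] For every bounded domain: $\eta=C_\alpha d$, the constant $\widehat B$ depends only on $\alpha$ and $A_0$, and $\Psi_\epsilon$ has width at most $2d+3$.
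\item[(b)] If $D$ is convex and Assumption \ref{ass} holds: $\eta$ depends only on $\alpha,p,a,b$, and $\widehat B=A^\eta$.
\end{enumerate}
\end{thm}

\begin{rem}\label{rem:compare}
Theorem 1.1 of \cite{V} asserts (1) and (2) for $q$ in a subinterval of $(1,2)$. It has $|D|^\eta$ in place of $\max\{1,|D|\}^\eta$. For $|D|<1$ that form follows by putting $|D|^{-\eta}$ into $\widehat B$; some such convention is needed because $\Par\ge1$.

The hypotheses in \cite{V} are \eqref{eq:Hg} and \eqref{eq:Hf} with bounds on the \emph{widths} of the networks, the bound for $\Phi_{\dist}$ being $Bd^b\lceil\log\delta^{-1}\rceil^a$. There is also a network $\Phi_\alpha$ for $t\mapsto t^\alpha$, and $\Phi_f,\Phi_\alpha$ are Lipschitz. Part (a) needs none of this. It therefore contains the theorem of \cite{V} as stated. It also gives a width polynomial in $d$, which is the estimate on which the proof in \cite{V} ends.
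\end{rem}

\begin{rem}\label{rem:curse}
The intended content of that theorem is that $\eta$ is independent of $d$. This is part (b). Here we assume that $D$ is convex and that the given networks have few parameters, not just small width. \emph{If either assumption is dropped, the claim is false}: Appendix \ref{app} shows that then $\eta\ge d/8$.

Both assumptions are natural in the setting of \cite{V}. Its introduction asks that the given networks avoid the curse of dimensionality. Its proof uses a geometric bound, uniform in $D$, for the number of WoS steps, and \cite[Theorem 4.1]{KOS} proves this bound for convex domains. The number $R$ enters only through the weight in \eqref{eq:Hg}, as it does in the proof in \cite{V}. If $0\in\overline D$, then $R\le\diam(D)$.
\end{rem}

\subsection{Idea of the proof}
For (b), fix a path of $X$ and a time step $h$. The positions $x+X_{kh}$ are translates of $x$, so a network computes them exactly. We stop at the first one outside $D$. Convexity shows that this happens soon after $\sigma$ (Lemma \ref{lem:delay}), and it turns $\Phi_{\dist}$ into a test for membership in $D$ (Lemma \ref{lem:test}). The stopped sum is then given by one formula, \eqref{eq:psi}, made of maxima and minima. This formula is bounded, so the variance of a sample mean finishes the proof.

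For (a), extend $g$ to a Lipschitz function on $\R^d$. The Markov property shows that $u-g$ is close in $L^1$ to its convolution with the density of $X_t$. Hence $u$ is close to a Lipschitz function, which we interpolate on a grid.

\subsection{Discussion}
The proof differs from that of \cite{V} in four ways.
\begin{enumerate}
\item The steps do not depend on the position. Thus no error propagates along the walk, and logarithmic size is not required of $\Phi_{\dist}$.
\item The weight of the source term is the constant $h$. This removes the Poisson and Green kernels of the ball, the inner Monte Carlo average, and the networks for $t^\alpha$ and for products.
\item The heavy tails of $X$ are cut off inside the network. This replaces the Kahane--Khintchine inequalities and allows $q=2$.
\item The terms with $f$ and $g$ are treated together.
\end{enumerate}
The exponent in (b) is large, and we have not tried to reduce it.

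The closest later works are by Beznea et al.\ \cite{BCL} and by Kleinberg and Kruse \cite{KK}. They treat Brownian motion in the uniform norm, using a modified WoS process with a deterministic number of steps. It is suggested in \cite{BCL} that this method should also apply to \cite{V}. We too fix the number of steps in advance.

Checking for an exit at grid times is classical in numerical probability \cite{Gob}, and running barrier indicators appear in the networks of \cite{GYH}. Lemma \ref{lem:delay} rests on an identity of Sparre Andersen \cite{SA}, whose short proof we repeat as in \cite{DDG}. Lemma \ref{lem:cones} is McShane's formula \cite{McS}, evaluated by a narrow network in the manner of \cite{HS}.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|_p$ for the norm of $L^p(\PP)$, $|\cdot|_1$ for the $\ell^1$ norm on $\R^d$, and $s^-=(-s)^+$. The relation $U\lesssim V$ means $U\le(Ad)^CV$, where $C$ depends only on $\alpha,p,a,b$. In the proof of (a), including its uses of this section, we take $p=(1+\alpha)/2$, replace $A$ by $A_0$, and let $C$ depend only on $\alpha$.

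\subsection{The stable process}
We use the strong Markov property and a few textbook facts \cite{Sato}. The processes $(X_{ct})_t$ and $(c^{1/\alpha}X_t)_t$ have the same law. For a unit vector $e$, the law of $e\cdot X$ depends on neither $e$ nor $d$, and $e\cdot X$ is a martingale in $L^p$ because $1<p<\alpha$. Doob's inequality in each coordinate gives
\begin{equation}\label{eq:doob}
\|X_t^*\|_p\lesssim t^{1/\alpha},\qquad X_t^*:=\sup_{s\le t}|X_s| .
\end{equation}

The density $\varphi_t$ of $X_t$ is smooth, positive and radially decreasing. On each line parallel to $e$ it therefore increases up to the hyperplane $e^\perp$ and then decreases. Moreover $\int_{e^\perp}\varphi_t$ is the density of $e\cdot X_t$ at $0$, which equals $\frac1{2\pi}\int_\R e^{-t|\xi|^\alpha}d\xi\le t^{-1/\alpha}$. Integrating first along these lines, we get
\begin{equation}\label{eq:lines}
\|\partial_e\varphi_t\|_{L^1(\R^d)}\le2t^{-1/\alpha},\qquad\PP(X_t\in E)\le\ell\,t^{-1/\alpha},
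\end{equation}
where $E$ is any Borel set meeting each line parallel to $e$ in length at most $\ell$.

\begin{lem}\label{lem:moments}
For all $x\in D$ we have $\|\sigma\|_p+\|X_\sigma\|_p\lesssim1$.
\end{lem}

\begin{proof}
Let $r=\diam(D)^\alpha$. If $\sigma>kr$, then $|e\cdot(X_{jr}-X_{(j-1)r})|\le r^{1/\alpha}$ for $j=1,\dots,k$. So $\PP(\sigma>kr)\le\theta^k$, where $\theta=\PP(|e\cdot X_1|\le1)<1$ depends only on $\alpha$. Now
\[
\sigma+|X_\sigma|\le\sum_{k\ge0}\one_{\{\sigma>kr\}}\Big(r+\sup_{t\le r}|X_{kr+t}-X_{kr}|\Big).
\]
The two factors in the $k$th term are independent. By \eqref{eq:doob} its $L^p$ norm is $\lesssim\theta^{k/p}$, which is summable.
\end{proof}

\section{Deep Neural Networks}

It is easier to count neurons than layers. A function on $\R^d$ has \emph{cost at most $W$} if it is an affine function of $x,z_1,\dots,z_W$, where each $z_k$ is the positive part of an affine function of $x,z_1,\dots,z_{k-1}$.

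A DNN $\Phi$ has cost at most $\Par(\Phi)$. Affine operations are free, and a value that has been computed can be reused for free. A maximum or minimum costs one, since $\max\{s,t\}=s+(t-s)^+$. Conversely, a function of cost at most $W\ge 1$ is realized by the DNN $\Psi$ whose $k$th hidden layer is $(x^+,x^-,z_1,\dots,z_k)$, $1\le k\le W$. This network satisfies
\begin{equation}\label{eq:cost}
\Par(\Psi)\le(2d+1+W)^3 .
\end{equation}

\begin{lem}\label{lem:cones}
Let $F:\R^d\to\R$ be $L$-Lipschitz and let $\rho,\kappa>0$. There is a $\sqrt d\,L$-Lipschitz ReLU DNN $\Psi$ with $|F-\Psi|\le2dL\kappa$ on $[-\rho,\rho]^d$. It has width at most $2d+3$ and at most $(2\rho/\kappa+1)^d+1$ hidden layers.
\end{lem}

\begin{proof}
Let $y_1,\dots,y_n$ be the points of $\kappa\Z^d\cap[-\rho,\rho]^d$. Put $F_j(x)=F(y_j)-L|x-y_j|_1$ and $\Psi=\max_jF_j$. Then $F-2L|\cdot-y_j|_1\le F_j\le F$, which gives the error bound.

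For $j\le n+1$, with $y_{n+1}=y_n$, let the $j$th hidden layer hold $(x-y_j)^\pm$. For $j\ge2$ add three neurons which produce $\max_{i<j}F_i(x)$ from the previous layer, using $\max\{s,t\}=s^+-s^-+(t-s)^+$. This is possible because, by induction, $x$, $F_j(x)$ and the running maximum are affine functions of layer $j$.
\end{proof}

\section{The stable random walk in a convex domain}

In this section and the next, $D$ is convex and Assumption \ref{ass} holds.

\subsection{Relation between the two exit times}
For $x\in D$ and $h>0$ let
\[
Y_k=x+X_{kh},\qquad N=\min\{k\ge1:Y_k\notin D\}.
\]
Clearly $Nh\ge\sigma$.

\begin{lem}\label{lem:delay}
For every integer $m\ge1$ we have $\PP(Nh>\sigma+mh)\le m^{-1/2}$.
\end{lem}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be independent copies of one coordinate of $X_h$. Let $S_k=\xi_1+\dots+\xi_k$ and $\pi_k=\PP(S_1,\dots,S_k>0)$, with $S_0=0$ and $\pi_0=1$. Almost surely the minimum of $S_0,\dots,S_m$ is attained at a single index. That index is $k$ exactly when the independent walks $(S_{k-j}-S_k)_{1\le j\le k}$ and $(S_{k+j}-S_k)_{1\le j\le m-k}$ are both positive. By symmetry, and since $\pi_k$ decreases,
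\[
1=\sum_{k=0}^m\pi_k\pi_{m-k}\ge m\,\pi_m^2 .
\]

Now condition on the path up to time $\sigma$. The point $y=x+X_\sigma$ is not in the open convex set $D$. So there is a unit vector $e$ with $e\cdot(z-y)>0$ for all $z\in D$. The grid times in $(\sigma,\sigma+mh]$ are $t_j=\sigma+s+(j-1)h$, $1\le j\le m$, for some $s\in(0,h]$.

If $Nh>\sigma+mh$, then $x+X_{t_j}\in D$, and hence $e\cdot(X_{t_j}-X_\sigma)>0$, for all $j$. By the strong Markov property these $m$ variables have the joint law of $\lambda\xi_1+\xi_2+\dots+\xi_j$, where $\lambda=(s/h)^{1/\alpha}\in(0,1]$. If the latter are all positive, then $\xi_1>0$, and so $S_1,\dots,S_m>0$. The conditional probability is thus at most $\pi_m\le m^{-1/2}$.
\end{proof}

\subsection{A network that detects the exit}
Since $\Phi_{\dist}$ is arbitrary outside $D$, we approach the point to be tested from inside.

\begin{lem}\label{lem:test}
Let $1/\delta\ge2$ be an integer. There is a function $\chi:\R^d\to[0,1]$ of cost $\lesssim\delta^{-a-2}$ such that, for all $x\in D$ and $t>0$,
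\[
\PP\big(\chi(x+X_t)\ne\one_D(x+X_t)\big)\lesssim\delta\,(t^{1/\alpha}+t^{-1/\alpha}).
\]
\end{lem}

\begin{proof}
Let $z$ maximize $\dist(\cdot,\partial D)$ on $D$. Put $J=\delta^{-2}$, $y_j=z+\frac jJ(y-z)$ and
\[
\chi(y)=\min\Big\{1,\Big(\delta^{-1}\min_{0\le j\le J}\Phi_{\dist}(y_j)-2\Big)^+\Big\}.
\]
Each $y_j$ is affine in $y$, so $\chi$ has the stated cost.

Suppose $y\notin D$ and $|y-z|\le1/\delta$. For some $j$ we have $y_j\in D$ and $y_{j+1}\notin D$. Then $\dist(y_j,\partial D)\le\delta$, so $\Phi_{\dist}(y_j)\le2\delta$ and $\chi(y)=0$.

Suppose that $y$ and the $2d$ points $y\pm4d\delta e_i$ lie in $D$, where $e_1,\dots,e_d$ is the standard basis. By convexity $B(y,4\delta)\subset D$. The choice of $z$ gives $B(z,4\delta)\subset D$, and hence $B(y_j,4\delta)\subset D$ for all $j$. Thus $\Phi_{\dist}(y_j)\ge3\delta$ for all $j$, and $\chi(y)=1$.

It remains to bound the probability that $y=x+X_t$ falls under neither case. First, $\PP(|x+X_t-z|>1/\delta)\lesssim\delta(1+t^{1/\alpha})$ by \eqref{eq:doob} and Markov's inequality. Second, for $e=\pm e_i$ the set $\{y\in D:y+4d\delta e\notin D\}$ meets each line parallel to $e$ in length at most $4d\delta$, because $D$ meets that line in an interval. By \eqref{eq:lines} these $2d$ sets have total probability at most $8d^2\delta t^{-1/\alpha}$.
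\end{proof}

\section{Approximation of solutions using DNNs: the convex case}

\begin{prop}\label{prop:convex}
For every integer $K\ge2$ there is a function $\Psi$ of cost $\lesssim K^{19a+51}$ such that
\[
\int_D|u-\Psi|^2\,dx\lesssim|D|\,K^{2-2p}.
\]
\end{prop}

\begin{proof}
\textbf{Step 1. The network for one path.} Take
\[
h=K^{-8},\qquad n=2K^9,\qquad\delta=K^{-19},
\]
and let $\Phi_f,\Phi_g,\chi$ correspond to this $\delta$. For $c\ge0$ let $[s]_c=\max\{-c,\min\{s,c\}\}$. Put $c_0=1$, $c_k=\min\{c_{k-1},\chi(Y_k)\}$ and
\begin{equation}\label{eq:psi}
\psi(x)=\sum_{k=1}^n\Big(h\,\big[\Phi_f(Y_{k-1})\big]_{Ac_{k-1}}+\big[\Phi_g(Y_k)\big]_{K(c_{k-1}-c_k)}\Big).
\end{equation}
The $c_k$ are nonincreasing and lie in $[0,1]$. So for every path and every $x$,
\begin{equation}\label{eq:bounded}
|\psi(x)|\le Anh+K\lesssim K .
\end{equation}
For a fixed path each $Y_k$ is a translate of $x$. Hence $\psi$ uses $n$ copies of each of $\Phi_f,\Phi_g,\chi$ and $5n$ maxima and minima, and its cost is $\lesssim n\delta^{-a-2}$.

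\medskip\noindent
\textbf{Step 2. A good event.} Fix $x\in D$. Let $G$ be the event that
\[
\sigma\le K,\qquad Nh\le\sigma+K^{-4},\qquad\chi(Y_k)=\one_D(Y_k)\ \text{ for }1\le k\le n .
\]
Lemma \ref{lem:moments}, Lemma \ref{lem:delay} with $m=K^4$, and Lemma \ref{lem:test} give
\[
\PP(G^c)\lesssim K^{-p}+K^{-2}+n\delta\,(2K+K^8)\lesssim K^{-p}.
\]
By \eqref{eq:Hg} at one point of $\partial D$ and the Lipschitz bound, $|g(y)|\lesssim1+|y|$ on $D^c$. Lemma \ref{lem:moments} then gives $\|g(x+X_\sigma)\|_p+\|Z\|_p\lesssim1$. By \eqref{eq:bounded} and H\"older's inequality,
\begin{equation}\label{eq:bad}
\E\big[|\psi(x)-Z|\,\one_{G^c}\big]\lesssim K\,\PP(G^c)+\PP(G^c)^{1-1/p}\lesssim K^{1-p}.
\end{equation}

\medskip\noindent
\textbf{Step 3. The error on the good event.} On $G$ we have $N\le n$ and $c_k=\one_{\{k<N\}}$. Since $|\Phi_f|\le A$ on $D$, formula \eqref{eq:psi} becomes
\[
\psi(x)=\int_0^{Nh}\Phi_f(Y_{\lfloor t/h\rfloor})\,dt+[\Phi_g(Y_N)]_K .
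\]
Here $\Phi_f$ is evaluated only in $D$, and $\Phi_g$ only in $D^c$. The integral differs from $\int_0^\sigma f(x+X_t)\,dt$ by at most
\[
AK^{-4}+K\delta+L_f\int_0^K|X_t-X_{h\lfloor t/h\rfloor}|\,dt .
\]
By \eqref{eq:doob} and $h^{1/\alpha}\le K^{-4}$, this bound has expectation $\lesssim K^{-3}$.

For the other term let $y=x+X_\sigma$ and $\Delta=\sup_{t\le K^{-4}}|X_{\sigma+t}-X_\sigma|$. The strong Markov property and \eqref{eq:doob} give $\|\Delta\|_p\lesssim K^{-2}$, and $|Y_N-y|\le\Delta$ on $G$. The map $[\,\cdot\,]_K$ is $1$-Lipschitz, and $|s-[s]_K|\le K^{1-p}|s|^p$. So on $G$,
\[
\big|[\Phi_g(Y_N)]_K-g(y)\big|\le\delta Bd^p(1+|y|+\Delta)^p+L_g\Delta+K^{1-p}|g(y)|^p .
\]
The right side has expectation $\lesssim K^{1-p}$. Together with \eqref{eq:bad} this proves
\begin{equation}\label{eq:bias}
|\E\psi(x)-u(x)|\lesssim K^{1-p}\qquad(x\in D).
\end{equation}

\medskip\noindent
\textbf{Step 4. Averaging.} Let $\Psi$ be the mean of the functions $\psi$ built from $K^4$ independent paths. Its cost is $\lesssim K^4n\delta^{-a-2}=2K^{19a+51}$. By \eqref{eq:bounded} and \eqref{eq:bias},
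\[
\E|\Psi(x)-u(x)|^2=|\E\psi(x)-u(x)|^2+K^{-4}\operatorname{Var}\psi(x)\lesssim K^{2-2p}.
\]
Integrate over $D$, and choose paths for which $\int_D|u-\Psi|^2\,dx$ is at most its expectation.
\end{proof}

\section{Approximation of solutions using DNNs: the general case}

Now $D$ is any bounded domain, and Assumption \ref{ass} is not used.

\begin{prop}\label{prop:general}
For every integer $K\ge2$ there is a ReLU DNN $\Psi$ of width at most $2d+3$ such that
\[
\Par(\Psi)\le(A_0K)^{Cd},\qquad\int_D|u-\Psi|^2\,dx\lesssim|D|\,K^{-2}.
\]
\end{prop}

\begin{proof}
\textbf{Step 1. Smoothing.} Translate so that $0\in D$. Extend $g$ to $\R^d$ with the same Lipschitz constant \cite{McS}. Let $w=u-g$ on $D$ and $w=0$ on $D^c$. Then $|w|\lesssim1$ by \eqref{eq:u} and Lemma \ref{lem:moments}. Take $t=K^{-2\alpha}$. For $x\in D$ the Markov property gives
\[
w(x)=\E\big[w(x+X_t)\one_{\{t<\sigma\}}\big]+\E\Big[g(x+X_{t\wedge\sigma})-g(x)+\int_0^{t\wedge\sigma}f(x+X_s)\,ds\Big].
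\]
The second term has modulus at most $\beta:=L_g\E X_t^*+t\|f\|_{L^\infty(D)}\lesssim K^{-2}$. Hence both $v=w^+$ and $v=w^-$ satisfy
\[
v-\varphi_t*v\le\beta\one_D\quad\text{on }\R^d .
\]
The left side has integral zero, so its $L^1$ norm is at most $2\beta|D|$. Therefore
\[
\int_D|w-\varphi_t*w|^2\,dx\le2\|w\|_{L^\infty}\cdot4\beta|D|\lesssim|D|\,K^{-2}.
\]

\medskip\noindent
\textbf{Step 2. Interpolation.} Let $F=g+\varphi_t*w$, so that $u-F=w-\varphi_t*w$ on $D$. By \eqref{eq:lines}, $F$ is Lipschitz with constant $L_g+2\|w\|_{L^\infty}K^2\lesssim K^2$. Apply Lemma \ref{lem:cones} with $\rho=A_0$ and $\kappa=K^{-3}$. The resulting network satisfies $|F-\Psi|\lesssim K^{-1}$ on $D$, and it has at most $\big((2A_0K^3+1)^d+2\big)(2d+4)^2$ parameters.
\end{proof}

\section{Proof of the Main Result}

Let $V=\max\{1,|D|\}$. Take $\Psi$ from Proposition \ref{prop:convex} in case (b), and from Proposition \ref{prop:general} in case (a), where $A$ stands for $A_0$. Since $1\le q\le2$ and $p<2$, H\"older's inequality gives in both cases
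\[
\|u-\Psi\|_{L^q(D)}\le|D|^{\frac1q-\frac12}\|u-\Psi\|_{L^2(D)}\le(Ad)^CVK^{1-p}.
\]
Let $K\ge2$ be the least integer for which the right side is at most $\epsilon$, and put $\Psi_\epsilon=\Psi$. Then (1) holds, and $K\le(AdV/\epsilon)^{C}$ with a larger $C$.

In case (b), \eqref{eq:cost} gives $\Par(\Psi_\epsilon)\le(AdV/\epsilon)^\eta$, with $\eta$ depending only on $\alpha,p,a,b$.

In case (a), we get $\Par(\Psi_\epsilon)\le(A_0dV/\epsilon)^{Cd}$, with $C$ depending only on $\alpha$. Since $A_0^d\le A_0^{A_0}d^d$, the bound \eqref{eq:size} holds with $\widehat B=A_0^{CA_0}$ and $\eta=2Cd$. This proves Theorem \ref{main}. \qed

\appendix
\section{The two assumptions in part (b)}\label{app}

This appendix justifies Remark \ref{rem:curse}. It is not used in the proof of Theorem \ref{main}. The counting method follows Yarotsky \cite{Yar}. Here constants may depend on $d$ and $\alpha$.

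\begin{prop}
Fix $d\ge2$, $\alpha\in(1,2)$ and $q\ge1$. There are two families of problems \eqref{eq:pde}, with $g=0$ and $D\subset(0,1)^d$, that satisfy the hypotheses of \cite{V} recalled in Remark \ref{rem:compare}. In both, $a=4$, $b=1$, and $B$, $\|f\|_{C^2}$ and all Lipschitz constants are uniformly bounded. Moreover:
\begin{enumerate}
\item[(i)] in the first family $D=(0,1)^d$, which is convex;
\item[(ii)] in the second the size bounds hold for the numbers of parameters.
\end{enumerate}
If all problems of one family can be approximated in $L^q(D)$ to every accuracy $\epsilon\in(0,1)$ with $\widehat B\epsilon^{-\eta}$ parameters, for fixed $\widehat B$ and $\eta$, then $\eta\ge d/8$.
\end{prop}

\begin{proof}
In both families $\Phi_g=0$, and $\Phi_\alpha$ is a piecewise linear interpolant of $|t|^\alpha$ on $[-\sqrt d,\sqrt d]$ with $O(1/\delta)$ parameters.

\medskip\noindent
\textbf{Step 1. Counting.} Let $m$ be a large power of $2$. Divide $(0,1)^d$ into $n=m^d$ equal cubic cells with centres $x_j$. Let $T=(-\lambda/m,\lambda/m)^d$, where $\lambda\le1/8$ is a fixed negative power of $2$ chosen in Step 3.

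For each $S\subset\{1,\dots,n\}$ we shall construct a problem with domain $D_S$ and solution $u_S$. We shall also find a function $v_S$, a number $\theta$, and a set $T'\subset T$ with $|T'|\ge|T|/2$ and $x_j+T'\subset D_S$ for all $j$. With $\gamma=cm^{-4}$, they will satisfy
\begin{gather}
v_S\ge\theta+\gamma\ \text{ on }x_j+T'\ \ (j\in S),\qquad v_S\le\theta-\gamma\ \text{ on }x_j+T'\ \ (j\notin S),\label{eq:gap}\\
\|u_S-v_S\|_{L^1(D_S)}\le\epsilon:=\gamma n|T|/16=c'm^{-4}.\label{eq:close}
\end{gather}

Suppose that for each $S$ some $\Psi$ with $\Par(\Psi)\le P$ has $\|u_S-\Psi\|_{L^q(D_S)}\le\epsilon$. Then $\|v_S-\Psi\|_{L^1(D_S)}\le2\epsilon$, so some $y\in T'$ has $\sum_j|v_S-\Psi|(x_j+y)\le\gamma n/4$. The network $\widetilde\Psi=\Psi(\cdot+y)-\theta$ has the same architecture as $\Psi$. By \eqref{eq:gap} its pattern $\{j:\widetilde\Psi(x_j)>0\}$ differs from $S$ in at most $n/4$ places. By Hoeffding's inequality one pattern is this close to at most $2^ne^{-n/8}$ sets $S$. So at least $e^{n/8}$ patterns occur.

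On the other hand, a ReLU architecture with $P$ parameters and $U\le P$ neurons has VC dimension $O(PU)$ \cite[Theorem 8]{BHLM}. There are at most $2^P$ architectures with at most $P$ parameters. The Sauer--Shelah lemma gives $e^{n/8}\le2^P(n+1)^{CP^2}$, and so $P\ge c(n/\log n)^{1/2}$. Taking $P=\widehat B\epsilon^{-\eta}$ and letting $m\to\infty$, we obtain $\eta\ge d/8$.

\medskip\noindent
\textbf{Step 2. The first family.} Take $\zeta\in C_c^\infty((-\frac12,\frac12)^d)$ equal to $1$ on $[-\frac18,\frac18]^d$. Let
\[
u_S=v_S=m^{-4}\sum_{j\in S}\zeta\big(m(\cdot-x_j)\big),\qquad f=(-\Delta)^{\alpha/2}u_S,\qquad T'=T .
\]
Dynkin's formula shows that $u_S$ is given by \eqref{eq:u}, and \eqref{eq:gap} holds with $\theta=\gamma=m^{-4}/2$. The $u_S$ are uniformly bounded in $C^4(\R^d)$, so the $f$ are uniformly bounded in $C^2(\R^d)$. Lemma \ref{lem:cones} provides uniformly Lipschitz networks $\Phi_f$ and $\Phi_{\dist}$ of width at most $2d+3$.

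\medskip\noindent
\textbf{Step 3. The second family.} Let $f=\Phi_f=1$. Consider the tubes in $(0,1)^d$ formed by the points at $\ell^\infty$ distance less than $\lambda/m$ from an axis-parallel line through a centre. Let $\Omega_S$ be the union of these tubes and of the cubes $x_j+(-\frac1{4m},\frac1{4m})^d$, $j\in S$. This is a domain. Let $v_S$ be the mean exit time from $\Omega_S$.

To check \eqref{eq:gap}, dilate by $m$, which multiplies exit times by $m^\alpha$. The dilated domain misses the cubes of side $1/2$ centred at $\Z^d$. From any point it is therefore left within unit time with probability bounded below. Hence $m^\alpha v_S\le C_0$, uniformly in $m,S,\lambda$.

Let $x\in x_j+T$. If $j\in S$, then $m^\alpha v_S(x)\ge c_0$, the mean exit time from a ball of radius $1/8$ started at its centre. If $j\notin S$, the dilated domain meets the $j$th cell in volume at most $d(2\lambda)^{d-1}$. The Markov property at time $t$ then gives
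\[
m^\alpha v_S(x)\le t+C_0\Big(\PP\big(|X_t|>\tfrac14\big)+\varphi_t(0)\,d(2\lambda)^{d-1}\Big).
\]
Choose $t$, and then $\lambda$, so that this is at most $c_0/2$. Since $m^{-\alpha}\ge m^{-4}$, \eqref{eq:gap} follows.

\medskip\noindent
\textbf{Step 4. Making the distance function cheap.} Let $\omega=2^{-k}\le\lambda/m$ and $0<r\le\omega/4$. Let $\Gamma$ be the union of the closed cubes of side $2r$ centred at the points of $\omega(\Z+\frac12)^d$. Each of these cubes lies inside $\Omega_S$ or is disjoint from it. So $D_S=\Omega_S\setminus\Gamma$ is a domain, and we take $T'=T\setminus\Gamma$. On $D_S$,
\[
\dist(x,\partial D_S)=\min\{\dist(x,\Omega_S^c),\dist(x,\Gamma)\}\le\sqrt d\,\omega .
\]
For $\delta\ge\sqrt d\,\omega$ we can thus take $\Phi_{\dist}=0$.

Let $\delta<\sqrt d\,\omega$. The set $\Omega_S^c$ is a union of at most $C(m)$ products of closed intervals, and $\Gamma$ is a product set. The distance to a product set is the Euclidean norm of the coordinate distances. For $\Gamma$ these cost $O(k)$, because on $[0,1]$ the distance to $\omega(\Z+\frac12)$ is obtained by applying $s\mapsto|s-2^{-i}|$ for $i=1,\dots,k+1$ in turn.

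On a bounded set, the Euclidean norm is computed within $\delta$ at cost $O(\log\delta^{-1})$ by the following device from \cite{BN}. If a planar vector has polar angle in $[0,\vartheta]$, rotate it by $-\vartheta/2$ and replace its second coordinate by its modulus. The norm is unchanged and the angle now lies in $[0,\vartheta/2]$. Start in the first quadrant, repeat, and read off the first coordinate. Nesting $d-1$ planar norms gives the norm on $\R^d$.

So $\dist(\cdot,\partial D_S)$ is computed within $\delta$ at cost $C(m)\log\delta^{-1}$, uniformly in $\omega$ and $r$. If $\omega$ is small enough in terms of $m$, then \eqref{eq:cost} gives $\Par(\Phi_{\dist})\le(\log\delta^{-1})^4$ for all $\delta<\sqrt d\,\omega$.

Finally, $X$ is quasi-left-continuous and, as $d\ge2$, does not hit points \cite{Sato}. Hence, as $r\downarrow0$, the exit time from $D_S$ increases almost surely to that from $\Omega_S$, for every starting point off $\omega(\Z+\frac12)^d$. By dominated convergence \eqref{eq:close} holds for small $r$.
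\end{proof}

\end{document}
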